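# The Adaptivity Cost of Hidden Shifts in Semiparametric Generalized Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric generalized linear bandit (SGLB), an unobserved, time-varying shift is added to every arm's score inside the link. Recent work obtains a leading regret of $\tilde O(d\sqrt T)$, free of the inverse curvature $\kappa$, with an algorithm that inspects its data after every round. We determine what remains of this guarantee when the learner may deploy only $M$ sampling designs and receives its rewards in only $N$ batches. For the logistic link and $\kappa\le\sqrt T/d$, the leading term of the minimax regret is
$$d\sqrt T\,\Big(\sqrt{\log\kappa}+\kappa^{1/M}+\frac{\kappa}{N}\Big),$$
up to logarithmic factors and $O(\log\log T)$ additional designs. A $\kappa$-free rate therefore needs about $\kappa$ batches, whereas $O(\log\log T)$ suffice without the shift. The first term is tight up to a universal constant: even with unlimited adaptivity, shifts of magnitude $B$ make the leading regret $\Theta(d\sqrt{BT})$. For fixed numbers of designs and arms, we also find the rate for every $\kappa$ and $N$. It moves from the classical $T^{1/(2-2^{1-M})}$ for bounded shifts to $T^{1/2+1/(2M)}+T/N$ for unrestricted ones.

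## 1 Introduction

Generalized linear bandits (GLBs) model the mean reward of an arm as a known increasing function $\mu$ of a linear score. Anonymous (2026) introduced a semiparametric version, in which arm $a$ has mean reward
$$\mu(\nu_t+x_a^\top\theta^\star)$$
at round $t$, for an arbitrary unobserved shift $\nu_t$. Their algorithm, `LE-SGLB`, has leading regret $\tilde O(\sqrt{dT\min\{d,\log K\}})$ with $K$ arms. This bound does not involve $\kappa$, the inverse of the smallest slope of the link, which can be exponential in the size of the shifts.

`LE-SGLB` is adaptive in two ways. It changes its sampling design up to order $\log T$ times after initialization, and it checks a stopping rule after every reward. Both are costly in applications such as treatment selection, where a new design requires amending a protocol and each look at the data is an interim analysis.

One might expect both to be dispensable, since the shift never changes the ranking of the arms. Ordinary GLBs admit a $\kappa$-free leading term with only $O(\log\log T)$ prescheduled batches (Sawarni et al., 2024). We therefore ask:

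*How many designs, and how many looks at the data, does a learner need to remove $\kappa$ from the regret when the shift is hidden?*

The answer is very different from the one for GLBs. By hiding the sign of the shift, the environment can rescale all reward gaps while the noise level stays fixed. It can suppress the signal while the learner collects data, and amplify the unresolved gaps once the learner has committed. Our contributions, for the logistic link, are as follows.

- **The cost of each resource.** Having only $M$ designs multiplies the regret by about $\kappa^{1/M}$, and having only $N$ batches multiplies it by about $1+\kappa/N$. A single algorithm attains both trade-offs at once (Theorems 1 and 3).
- **The exact cost of the shift under full adaptivity.** The worst-case coefficient of $\sqrt T$ is $\Theta(d\sqrt{\log\kappa})$, with universal constants (Theorems 2 and 3). The previous lower bound was $\Omega(d)$, and the previous upper bound carried logarithmic factors in $T$.
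- **A new family of exponents.** For fixed $M$ and $K$, we give the minimax rate in closed form for all $\kappa$ and $N$, up to logarithmic factors (Theorem 4).

## 2 Related Work

**Semiparametric bandits.** Additive common shifts were studied by Krishnamurthy et al. (2018), Kim et al. (2025) and Zierahn et al. (2026). An additive shift leaves the reward gaps unchanged, so it cannot rescale the signal. The closest work is Anonymous (2026), which does not restrict adaptivity. We take four ingredients from it: the centered estimator, its observable confidence radius, the bound on a phase's regret by its accumulated signal, and the use of a shift with a random sign. Its lower bound has one score scale and a slope that is constant in time. Ours needs many nested scales and a changing slope.

**Limited adaptivity.** Stochastic multi-armed bandits need only $O(\log\log T)$ phases (Cesa-Bianchi et al., 2013). With $M$ batches their regret is of order $T^{1/(2-2^{1-M})}$ up to logarithms (Perchet et al., 2016; Gao et al., 2019). Simchi-Levi & Xu (2019) distinguish limits on switching from limits on observation. Sawarni et al. (2024) and Yu & Oh (2026) treat ordinary GLBs. In fully adversarial bandits, the regret is governed by the Euclidean norm of the batch lengths (Qiao & Wu, 2026), which is at least $T/\sqrt N$. SGLBs follow neither the stochastic rate nor the adversarial one.

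**Logarithmic factors.** Li et al. (2019) prove an $\Omega(d\sqrt{T\log T})$ lower bound for linear bandits whose action sets change over time. We borrow their idea of making the learner pay equally at logarithmically many scales, and their use of variable confidence levels. Our action set is fixed, so all scales are available from the first round. We must therefore also rule out learning the fine scales cheaply in advance.

## 3 Problem Setting

**Notation.** We write $c,C$ for positive universal constants, and $\tilde O$ hides polylogarithmic factors in $T$, $K$ and $\kappa$. The logistic function $\sigma$ satisfies $|\sigma''|\le\sigma'\le1/4$, and hence
$$\sigma'(z')\le e^{|z-z'|}\sigma'(z).\tag{1}$$

**Model.** The action set $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$ is fixed and known, with $d\ge2$, and the horizon is $T\ge4$. Write $u_a=x_a^\top\theta^\star$ and let $a^\star$ maximize $u_a$. At round $t$ the learner draws $A_t$ from a distribution on the arms, called its *design*. The reward $Y_t$ is Bernoulli with mean $\sigma(\nu_t+u_{A_t})$. The shift $\nu_t$ may depend on the past and on the current design, but it is chosen before $A_t$ is drawn.

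**Assumption 1 (Boundedness).** *$\|x_a\|_2\le1$ for all $a$, and $\|\theta^\star\|_2\le1$.*

**Assumption 2 (Curvature).** *For a known $\kappa\in[32,\infty]$, we have $\sigma'(\nu_t+u)\ge1/\kappa$ for all $t$ and $|u|\le1$.*

Shifts bounded by $B$ correspond to $\kappa=1/\sigma'(B+1)\asymp e^B$, and $\kappa=\infty$ allows arbitrary shifts.

**Limited adaptivity.** Let $1\le M\le N\le T$. An *$(M,N)$-policy* looks at its rewards at most $N-1$ times. Initially, and at each look, it chooses the time of the next look. It may change its design only at a look, and at most $M-1$ times in total. The case $M=N=T$ is unrestricted. Our lower bounds also hold if a design may be any precommitted random sequence of arms, so they cover the usual batch model with an adaptive grid.

**Regret.** Let $\mathfrak R_{M,N}(\mathcal X)$ be the infimum over $(M,N)$-policies of the worst-case value of
$$\mathbb E\sum_{t=1}^T\big[\sigma(\nu_t+u_{a^\star})-\sigma(\nu_t+u_{A_t})\big]$$
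under Assumptions 1 and 2. The *width* of a set of arms is $W(\mathcal A)=\max_{a,a'\in\mathcal A}(u_a-u_{a'})$.

## 4 Budgeted Elimination

Our algorithm gives each phase a regret budget and keeps its design until that budget appears to be spent. A larger budget buys a larger reduction in width, and so saves designs. Looks are spaced so that a sudden rise in slope cannot overrun the budget by much. Since looks are scarce, each phase also has a maximum length.

### 4.1 A Budgeted Phase

A phase on an active set $\mathcal A$ maintains scores $\hat S_a=\sum_tH(a,A_t)Y_t$, summed over its own rounds. It uses either the uniform design or a centered design.

For the latter, there is a distribution $\pi$ on $\mathcal A$ with the following property (Kiefer & Wolfowitz, 1960; Anonymous, 2026, Lemma B.1). Put $z_a=x_a-\mathbb E_\pi x_A$ and $\Sigma=\mathbb E_\pi z_Az_A^\top$. Then the range of $\Sigma$ contains all differences of active arms, and $z_a^\top\Sigma^\dagger z_a\le d$ for all $a\in\mathcal A$.

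Let $\rho$ be a known bound on $W(\mathcal A)$, let $\ell\ge1$ be a confidence level, and let $C_0$ be a large universal constant. The two designs have these parameters.

| Design | $H(a,a')$ | Noise parameter $D$ | Relative bias $\eta$ |
|---|---|---|---|
| Uniform | $\lvert\mathcal A\rvert\,\mathbf 1\{a=a'\}$ | $C_0K(\log K+\ell)$ | $0$ |
| Centered | $z_a^\top\Sigma^\dagger z_{a'}$ | $C_0d(\min\{d,\log K\}+\ell)$ | $4\sqrt d\,\rho$ |

Set $Q=\min\{N,\kappa\}$ and $\rho_0=1/(480\sqrt d)$.

> **Algorithm 1: Budgeted phase**
>
> **Input:** active set $\mathcal A$, width bound $\rho$, budget $R$, number of looks $P$, level $\ell$, and a design.
> 1. Set $n=\min\{T,\lceil QR/\rho\rceil\}$ and $\beta=\sqrt{Dn}$.
> 2. Sample from the design. Look every $\lceil n/P\rceil$ rounds, and after round $n$ of the phase.
> 3. Stop at the first look with $\hat G:=\max_a\hat S_a-\min_a\hat S_a\ge3R$, or after $n$ rounds.
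> 4. Return $\mathcal A'=\{a\in\mathcal A:\max_{a'}\hat S_{a'}-\hat S_a\le2\beta+2\eta\hat G\}$.

**Proposition 1 (One phase).** *Suppose $a^\star\in\mathcal A$, $W(\mathcal A)\le\rho\le2$, $D\le T$ and $R\ge\max\{2D,\beta\}$. For the centered design, suppose also that $\rho\le\rho_0$. With probability at least $1-e^{-\ell}$, the following hold. The phase has regret at most $(8+Q/P)R+4$. If it ends before the horizon, then $a^\star\in\mathcal A'$ and*
$$W(\mathcal A')\le30\rho\Big(\chi\frac\beta R+\eta\Big),\qquad\chi=\begin{cases}1,&n=T,\\ \kappa/Q,&n<T.\end{cases}$$

The proof is in Appendix A.

### 4.2 Scheduling the Phases

For $\lambda\ge1$, define the nondecreasing map
$$F_\lambda(w)=\begin{cases}w/\lambda,&w\le Q,\\ \min\big\{w,\ \kappa\sqrt{w/Q}/\lambda\big\},&w>Q.\end{cases}\tag{2}$$
Budgeted Elimination uses $P=\lfloor N/M\rfloor$ and $\ell=2\log T$, and has three steps.

1. **Initial localization.** Run one uniform phase on all arms, with $\rho=2$ and budget $R_0=3600\kappa^2D/(Q\rho_0^2)$. Then set $\rho=\rho_0$.
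2. **Elimination.** Run $M-2$ centered phases with budget $R=120\lambda\sqrt{DT}$. After each one, update
$$\rho\leftarrow\max\Big\{\frac RT\,F_\lambda\Big(\frac{\rho T}R\Big),\ 60\eta\rho\Big\}.\tag{3}$$
3. **Commitment.** Play any surviving arm until the horizon.

This uses at most $M$ designs and $(M-1)P\le N-1$ looks.

## 5 Main Results

### 5.1 Regret Upper Bounds

**Theorem 1 (Limited adaptivity).** *Let $\kappa<\infty$ and $M'=M-2\lceil\log_2\log_2T\rceil-2\ge1$. For every action set,*
$$\mathfrak R_{M,N}(\mathcal X)=\tilde O\Big(\big(\sqrt{dT\min\{d,\log K\}}+\kappa Kd\big)\Big(\kappa^{1/M'}+\frac\kappa N\Big)\Big).$$

**Discussion of Theorem 1.** The leading rate of `LE-SGLB` is attainable with about $\kappa$ looks and $O(\log\kappa/\log\log T+\log\log T)$ designs. The initialization term $\kappa Kd$ is at most $d\sqrt T$ once $T\ge\kappa^2K^2$.

**Proof sketch.** Measure the width in units of $R/T$, so that commitment is safe at width $1$. Each phase applies $F_\lambda$, apart from a quadratic error caused by the link. Above $Q$, the map takes a square root, as in classical batched bandits, and $\log\log T$ phases reach $Q$ if $\lambda\gtrsim\kappa/Q$. Below $Q$, each phase gains only a factor $\lambda$, so $M'$ further phases suffice if $\lambda^{M'}\ge\kappa$. Appendix B.2 gives the proof.

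With unlimited adaptivity, every logarithmic factor in $T$ can be removed from the leading term.

**Theorem 2 (Full adaptivity).** *Let $\kappa<\infty$. For every action set,*
$$\mathfrak R_{T,T}(\mathcal X)\le Cd\sqrt{T\log\kappa}+\tilde O(\kappa Kd+\kappa^4d^3).$$

The policy eliminates arms until only $O(\log\kappa)$ relevant scales remain. It then runs exponential weights on a set of at most $\kappa^{2d}$ arms (Appendix B.3).

### 5.2 A Matching Lower Bound

**Theorem 3 (Lower bound).** *Let $T\ge d^2$ and $\bar\kappa=\min\{\kappa,\sqrt T/d\}$. For all $M\le N$, there is an action set with $K\le\kappa^{d/2}$ arms such that*
$$\mathfrak R_{M,N}(\mathcal X)\ge c\,d\sqrt T\Big(\sqrt{\log(2\bar\kappa)}+\frac{\bar\kappa^{1/M}}{M^6}+\frac{\bar\kappa}N\Big).$$
*Deterministic shift sequences suffice. For $T\ge\kappa^2d^2$, the action set can be chosen independently of $T$.*

**Discussion of Theorem 3.** The proof is in Appendix C. The second term matters only when $M\le\log\bar\kappa$, so the factor $M^6$ is polylogarithmic. Three consequences follow.

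First, a learner with polylogarithmically many batches pays essentially the full factor $\bar\kappa$, even if it chooses its batches adaptively.

Second, regret within polylogarithmic factors of $d\sqrt T$ requires $\Omega(\log\bar\kappa/\log\log T)$ designs, even if every reward is seen immediately. When $\kappa$ is polynomial in $T$, the number of elimination phases of `LE-SGLB` is thus nearly optimal.

Third, the action set used for the first term does not depend on $M$ or $N$. Together with Theorem 2, this gives, for finite $\kappa$,
$$\sup_{\mathcal X}\ \limsup_{T\to\infty}\frac{\mathfrak R_{T,T}(\mathcal X)}{\sqrt T}=\Theta\big(d\sqrt{\log\kappa}\big).$$
The leading term therefore does depend on the magnitude $B$ of the shifts, through $\sqrt B$. This is consistent with Anonymous (2026), whose $\tilde O$ notation absorbs $\log\bar\kappa\le\log T$.

### 5.3 The Rate for a Fixed Number of Designs

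Theorem 1 needs $O(\log\log T)$ spare designs. The next result needs none. Let $\tilde\kappa=\min\{\kappa,\sqrt T\}$ and $\tilde Q=\min\{N,\tilde\kappa\}$, and define
$$\Gamma_j=\Big(\frac{\sqrt T}{\tilde Q}\Big)^{2^{-j}}\Big(\frac{\tilde\kappa}{\tilde Q}\Big)^{2-2^{1-j}},\qquad\Lambda=\min_{0\le j<M}\max\Big\{\Gamma_j^{\frac1{2-2^{-j}}},\ (\tilde Q\,\Gamma_j)^{\frac1{M+1-j-2^{-j}}}\Big\}.$$

**Theorem 4 (Fixed number of designs).** *Let $T\ge M^2$. For every action set,*
$$\mathfrak R_{M,N}(\mathcal X)\le CM^2\Lambda\sqrt{KT\log(KT)}.$$
*Conversely, some planar action set with $(32M)^M$ arms has $\mathfrak R_{M,N}(\mathcal X)\ge c_M\Lambda\sqrt T$, where $c_M>0$ depends only on $M$.*

**Discussion of Theorem 4.** The proof is in Appendix D. For fixed $M$ and fixed $K\ge(32M)^M$, the worst-case rate is $\Lambda\sqrt T$, up to a factor $\sqrt{\log T}$. It has the following special cases.

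| Regime | Rate |
|---|---|
| $\kappa=O(1)$, any $N$ | $T^{1/(2-2^{1-M})}$ |
| $\kappa\ge\sqrt T$, including arbitrary shifts | $T^{1/2+1/(2M)}+T/N$ |
| $N=M$ and $\kappa\le\sqrt T$ | $\kappa^2(T/\kappa^2)^{1/(2-2^{1-M})}$ |
| $M=2$ and $N=T$ | $\min\{\kappa^{1/3}T^{2/3},\,T^{3/4}\}$ |

For bounded shifts, the exponent approaches $1/2$ exponentially fast in $M$, and extra looks do not improve it. For arbitrary shifts, it approaches $1/2$ only at rate $1/M$, and the regret is linear without extra looks.

## 6 Conclusion

A hidden shift preserves the best arm, but it greatly increases the adaptivity needed for low regret. Removing $\kappa$ up to logarithmic factors takes about $\kappa$ looks and nearly $\log\kappa$ designs, and a factor $\sqrt{\log\kappa}$ always remains.

Our results concern the logistic link, a unit-norm bound on the parameter, and a known $\kappa$. We have not optimized the additive terms, and the sharp dependence on $d$ and $K$ for $M=O(\log\log T)$ remains open.

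## References

Anonymous. Semiparametric generalized linear bandits. Under review at ICLR 2027, 2026.

S. Bubeck, N. Cesa-Bianchi, and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.

N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

S.-J. Kim, G.-S. Kim, and M. Oh. Experimental design for semiparametric bandits. *COLT*, 2025.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. *ICML*, 2018.

Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.

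V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 2016.

M. Qiao and K. Wu. Adversarially batched online learning. arXiv:2611.17500, 2026.

A. Sawarni, N. Das, S. Barman, and G. Sinha. Generalized linear bandits with limited adaptivity. *NeurIPS*, 2024.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

S. Yu and M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984, 2026.

L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou, and D. van der Hoeven. Best arm identification for bandits with shifting means. arXiv:2610.10488, 2026.

# Appendix

## A Analysis of a Budgeted Phase

Fix a phase satisfying the hypotheses of Proposition 1, and write $W=W(\mathcal A)$. Summing over the rounds of the phase so far, define
$$S_a=\sum_t\sigma(\nu_t+u_a),\qquad G=\max_{a\in\mathcal A}S_a-\min_{a\in\mathcal A}S_a.$$
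The same arms are best and worst in every round, so the regret of the phase is at most $G$. The hypotheses give $\eta\le1/120$ and $n\ge\min\{T,R/2\}\ge D$.

We use Freedman's (1975) inequality in the following form. If martingale differences are bounded by $h$ and have conditional variances at most $v$, then with probability at least $1-2e^{-z}$ their first $n$ partial sums all have magnitude at most $\sqrt{2nvz}+hz$.

**Lemma A.1 (Confidence bound).** *With probability at least $1-e^{-\ell}$, throughout the phase and for all $a,a'\in\mathcal A$,*
$$\big|(\hat S_a-\hat S_{a'})-(S_a-S_{a'})\big|\le\beta+\eta G.$$

*Proof.* **Noise.** For the uniform design, the increments of $\hat S_a-\hat S_{a'}$ are bounded by $K$ and have second moment at most $2K$. For the centered design, $\|x_a-x_{a'}\|_{\Sigma^\dagger}\le2\sqrt d$, so the corresponding bounds are $2d$ and $4d$. Apply Freedman's inequality with a union bound over pairs.

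If the design is centered and $\log K>d$, apply it instead to the increments $q^\top(\Sigma^\dagger)^{1/2}z_{A_t}Y_t$. Here $q$ ranges over a $1/2$-net of the unit sphere, of size at most $5^d$. These increments are bounded by $\sqrt d$ and have second moment at most $1$. The deviation for any pair is at most $4\sqrt d$ times the largest deviation on the net.

In every case, for large $C_0$, the difference $\hat S_a-\hat S_{a'}$ stays within $(\sqrt{Dn}+D)/2\le\beta$ of the sum of its conditional mean increments.

**Bias.** The uniform design is unbiased. For the centered design, put $\bar u=\mathbb E_\pi u_A$ and $\alpha_t=\sigma'(\nu_t+\bar u)$. By Taylor's theorem and (1),
$$\sigma(\nu_t+u_a)=\sigma(\nu_t+\bar u)+\alpha_tz_a^\top\theta^\star+r_{t,a},\qquad|r_{t,a}|\le\tfrac12e^W\alpha_tW^2.$$
The conditional mean increment of $\hat S_a-\hat S_{a'}$ is therefore
$$\alpha_t(u_a-u_{a'})+\mathbb E_\pi\big[(x_a-x_{a'})^\top\Sigma^\dagger z_A\,r_{t,A}\big].$$
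The increment of $S_a-S_{a'}$ is $\alpha_t(u_a-u_{a'})+r_{t,a}-r_{t,a'}$. By Cauchy–Schwarz, the two differ by at most $(\sqrt d+1)e^W\alpha_tW^2$. The increment of $G$ is at least $e^{-W}\alpha_tW$. Hence the total bias is at most $2\sqrt d\,e^{2W}WG\le\eta G$. ∎

*Proof of Proposition 1.* Work on the event of Lemma A.1. It gives $|\hat G-G|\le\beta+\eta G$, and so
$$G\le2(\hat G+\beta),\qquad\hat G\le\tfrac32G+\beta.\tag{4}$$

**Regret.** At a look where the phase continues, $G\le2(3R+R)=8R$. Up to the next look, $G$ grows by at most $\lceil n/P\rceil\rho\le QR/P+4$. This proves the regret bound, including for a phase cut short by the horizon.

**Elimination.** By (4), the threshold $2\beta+2\eta\hat G$ lies between $\beta+\eta G$ and $3(\beta+\eta G)$. Thus $a^\star$ survives, and every survivor satisfies $S_{a^\star}-S_a\le4(\beta+\eta G)$.

We may assume $W>0$. Within a round, the slopes over the active range differ by a factor of at most $e^2$. Hence $S_{a^\star}-S_a\ge e^{-2}G\,(u_{a^\star}-u_a)/W$, and
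$$W(\mathcal A')\le30\,(\beta W/G+\eta W).$$
If the phase stopped with $\hat G\ge3R$, then $G\ge R$ by (4), so $W/G\le\rho/R$. Otherwise it ran for $n<T$ rounds. Then $G\ge nW/\kappa$ gives $W/G\le(\kappa/Q)\rho/R$. Since $\kappa/Q\ge1$, the claim follows. ∎

## B Proofs of the Regret Upper Bounds

We may assume $D\le T$ at level $\ell=2\log T$ for every design used. Otherwise the claimed bounds follow because the regret is at most $T$. At this level, failures of Proposition 1 contribute at most $1$ to the expected regret.

### B.1 Width Recursion

**Lemma B.1.** *On the event of Proposition 1:*

*(i) initial localization returns a set of width at most $\rho_0$;*

*(ii) after a phase of either design with budget $R=120\lambda\sqrt{DT}$, the update (3) is a valid width bound.*

*Proof.* (i) We have $R_0\ge2D$ and $n\le QR_0$, so $\beta/R_0\le\sqrt{DQ/R_0}=Q\rho_0/(60\kappa)\le1$. Proposition 1 gives width at most $60(\kappa/Q)\beta/R_0\le\rho_0$.

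(ii) We have $R\ge\max\{2D,\beta\}$. Put $w=\rho T/R$. If $w\le Q$, then $n=T$ and $30w\chi\beta/R=w/(4\lambda)$. If $w>Q$, then $n\le2QT/w$ and $30w\chi\beta/R\le\kappa\sqrt{w/Q}/(2\lambda)$. Bound the sum in Proposition 1 by twice its larger term, and use the fact that widths never increase. ∎

### B.2 Proof of Theorem 1

By using fewer designs if necessary, assume $M'\le\lceil\log_2\kappa\rceil$. Let $J=\lceil\log_2\log_2T\rceil$, and run Budgeted Elimination with
$$\lambda=4\max\{\kappa^{1/M'},\kappa/N\}\ge4\kappa/Q.$$
There are $M'+2J$ updates (3), and none of them increases $\rho$. We claim that $w=\rho T/R\le1$ at the end.

Suppose the second term of (3) is the maximum at least $J$ times. That term equals $\rho^2/(2\rho_0)$, so each such update squares the ratio $\rho/(2\rho_0)\le1/2$. After $J$ of them $\rho\le2\rho_0/T$, and the claim holds.

Otherwise, at least $J+M'$ updates replace $w$ by $F_\lambda(w)$. While $w>Q$, each of these replaces $w/Q$ by at most $\frac14\sqrt{w/Q}$. Initially $w\le T$, so after $J$ of them $w\le Q\le\kappa$. The next $M'$ divide $w$ by $\lambda^{M'}\ge\kappa$, and the claim holds again.

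Commitment therefore costs at most $T\rho\le R$. Since $Q/P\le2M$, the total regret is $O(M^2R+MR_0)$. Finally, $R_0=\tilde O(\kappa Kd(1+\kappa/N))$. ∎

### B.3 Proof of Theorem 2

We may assume $T\ge\kappa$ and $T\ge4(d+1)^2\log\kappa$, since otherwise the bound is trivial. Here $Q=\kappa$, and we take $P=\lceil\kappa\rceil$.

**1. Initial localization.** This reaches width $\rho_0$ with expected regret $\tilde O(\kappa Kd)$.

**2. Halving.** Let $\rho_*=d\kappa\log\kappa/\sqrt T$. While $\rho>\rho_*$, put $y=\rho\sqrt T/d$ and run a centered phase with
$$\ell=2\log y,\qquad R=2\cdot120^2\,\kappa D/\rho.$$
Then $\beta^2\le2\kappa RD/\rho=(R/120)^2$. As $\eta\le1/120$, Proposition 1 allows us to halve $\rho$.

A successful phase costs $O(R)=O(d\sqrt T\,\kappa\log y/y)$. The first failure occurs in this phase with probability at most $y^{-2}$. It then costs at most $T\rho=yd\sqrt T$, because all later arms belong to the current active set. The values of $y$ form a geometric sequence above $\kappa\log\kappa$. The expected cost of this step is therefore $O(d\sqrt T)$.

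**3. Reduction to few arms.** Now $W(\mathcal A)\le\rho_*$. The vectors $((x_a-x_{a'})^\top\theta)_{a,a'\in\mathcal A}$ form a space of dimension at most $d$. In the sup norm, its ball of radius $\rho_*$ has a $(d/\sqrt T)$-net of size at most $(1+2\kappa\log\kappa)^d\le\kappa^{2d}$. Let $\mathcal B$ contain one maximizing arm for each net point. Some $a^\circ\in\mathcal B$ then satisfies $u_{a^\star}-u_{a^\circ}\le d/\sqrt T$.

**4. Exponential weights.** We run the method of Bubeck et al. (2012) on $\mathcal B$ and account for the nonlinearity. Use the features $\tilde x_a=(1,x_a)$, taking inverses on their span. By Kiefer–Wolfowitz, some design $\pi_0$ has $\tilde x_a^\top(\mathbb E_{\pi_0}\tilde x_A\tilde x_A^\top)^{-1}\tilde x_a\le d+1$ on $\mathcal B$. Put $\zeta=\sqrt{\log\kappa/T}$ and $\gamma=(d+1)\zeta\le1/2$. Sample from $\pi_t=(1-\gamma)q_t+\gamma\pi_0$, where
$$q_t(a)\propto\exp\Big(\zeta\sum_{t'<t}\hat r_{t'}(a)\Big),\qquad\hat r_t(a)=\tilde x_a^\top V_t^{-1}\tilde x_{A_t}Y_t,\qquad V_t=\mathbb E_{\pi_t}\tilde x_A\tilde x_A^\top.$$
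Since $\|\tilde x_a\|_{V_t^{-1}}^2\le1/\zeta$, we have $|\zeta\hat r_t(a)|\le1$. The usual potential argument, using $e^z\le1+z+z^2$ for $|z|\le1$, gives
$$\sum_t\big(\hat r_t(a^\circ)-\langle q_t,\hat r_t\rangle\big)\le\frac{\log|\mathcal B|}\zeta+\zeta\sum_t\langle q_t,\hat r_t^2\rangle.$$
Moreover, $\mathbb E\langle q_t,\hat r_t^2\rangle\le(d+1)/(1-\gamma)$.

On $\mathcal B$, each round's mean reward is within $\rho_*^2$ of a linear function of $\tilde x_a$. By Cauchy–Schwarz, the conditional bias of $\hat r_t(a)$ is at most $(1+\zeta^{-1/2})\rho_*^2$. The expected regret of this step is thus at most
$$d\sqrt T+\gamma T+\frac{2d\log\kappa}\zeta+2\zeta(d+1)T+4T\zeta^{-1/2}\rho_*^2.$$
The first four terms are $O(d\sqrt{T\log\kappa})$. The last is at most $4T^{1/4}d^2\kappa^2\log^2\kappa\le2d\sqrt T+2d^3\kappa^4\log^4\kappa$. ∎

## C Proof of the Regret Lower Bound

### C.1 Hard Instance Construction

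Fix integers $b\ge2$ and $L\ge1$, and positive scales satisfying
$$g_1\le\frac1{3b^2},\qquad g_{i+1}\le\frac{g_i}{4b^2}.\tag{5}$$

**A nested convex curve.** Let $\varphi_i=(2b)^{-i}$ and $\varepsilon_i=g_i/\varphi_i$. For a word $s\in\{0,\dots,b-1\}^L$, set
$$p(s)=\sum_is_i\varphi_i,\qquad v(s)=\sum_is_i\varepsilon_i.$$
Both $\varphi_i$ and $\varepsilon_i$ shrink by a factor of at least $2b$ per level. So if $s<s'$ lexicographically and they first differ at level $i$, then
$$\varphi_i/2\le p(s')-p(s)\le b\varphi_i,\qquad\varepsilon_i/2\le v(s')-v(s)\le b\varepsilon_i.\tag{6}$$
Let $f(0)=0$, and let $f'$ be the increasing piecewise linear interpolation of the points $(p(s),v(s))$. For two words $\omega$ and $s$, define
$$\delta(\omega,s)=f(p(s))-f(p(\omega))-v(\omega)\big(p(s)-p(\omega)\big).$$
If they first differ at level $i$, then
$$g_i/8\le\delta(\omega,s)\le b^2g_i.\tag{7}$$
Indeed, $\delta(\omega,s)$ is the integral of $|f'-v(\omega)|$ between $p(\omega)$ and $p(s)$, so (6) gives the upper bound. For the lower bound, this range contains two consecutive words that first differ at level $i$. Between them the integrand is linear and nonnegative, and it changes by at least $\varepsilon_i/2$ over a length of at least $\varphi_i/2$.

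**Arms and parameters.** Let $k=\lfloor d/2\rfloor$ and $\bar v=2b^2g_1\le2/3$. Arms $a$ and parameters $\omega$ are $k$-tuples of words, with
$$x_a=\frac1{\sqrt k}\Big(p(a_j),\,-\frac{f(p(a_j))}{\bar v}\Big)_{j\le k},\qquad\theta^\omega=\frac1{\sqrt k}\big(v(\omega_j),\,\bar v\big)_{j\le k}.$$
Append a zero coordinate if $d$ is odd. Since $p\le1/2$, $v\le\bar v$ and $f\le\bar v/2$, Assumption 1 holds. There are $b^{Lk}$ arms, and they depend on the scales only through the ratios $g_i/g_1$.

Under $\theta^\omega$ the optimal arm is $\omega$, and arm $a$ has score gap
$$\Delta(a)=\frac1k\sum_j\delta(\omega_j,a_j)\le\frac13.$$
Let $Z_m(a)$ be the fraction of blocks $j$ in which $a_j$ and $\omega_j$ have the same $m$th digit. By (7),
$$\Delta(a)\ge g_m\big(1-Z_m(a)\big)/8.\tag{8}$$

**Shifts.** A *schedule* is a deterministic sequence of positive slopes $\alpha_t\in[8/\kappa,1/4]$. Slopes left unspecified below equal $1/4$. Choose $B_t$ with $\sigma'(B_t)=\alpha_t$, and set $\nu_t=\xi_tB_t-u_{a^\star}$ for independent uniform signs $\xi_t$. Assumption 2 holds by (1), since $e^2<8$.

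After averaging over $\xi_t$, arm $a$ has mean reward $\psi_t(-\Delta(a))$, where
$$\psi_t(z)=\tfrac12\big[\sigma(B_t+z)+\sigma(-B_t+z)\big].$$
On $[-1/3,0]$ we have $\psi_t\in[5/12,1/2]$ and $\psi_t'\in[\alpha_t/2,2\alpha_t]$.

Fix an $(M,N)$-policy and draw $\omega$ uniformly. The Bayes regret of a schedule is at least
$$\frac12\sum_t\alpha_t\,\mathbb E\Delta(A_t).\tag{9}$$
Some fixed $\omega$ and sign sequence attain at least the Bayes regret. It therefore suffices to find one schedule with large Bayes regret.

### C.2 Information About One Level

Let $\mathcal F_t$ be generated by the learner's entire random seed and $Y_1,\dots,Y_t$. Arms that are wrong at a coarse level are unusually informative about fine levels. The next lemma charges this extra information to their gaps.

**Lemma C.1.** *Every $\mathcal F_t$-measurable arm $\hat a$ satisfies $\mathbb EZ_m(\hat a)\le1/b+\sqrt{I_m(t)}$, where*
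$$I_m(t)=\frac{40b^4g_m^2}{k^2}\sum_{t'\le t}\alpha_{t'}^2\min\Big\{(4b^2)^{m-1},\ 1+\frac{32b^2\,\mathbb E\Delta(A_{t'})}{g_{m-1}}\Big\}.$$
*For $m=1$, the minimum is taken to be $1$.*

*Proof.* Fix a block $j$, and let $\omega'$ be $\omega$ with the $m$th digit of block $j$ set to zero. For any word $s$,
$$\delta(\omega_j',s)-\delta(\omega_j,s)=\delta(\omega_j',\omega_j)+\big(v(\omega_j)-v(\omega_j')\big)\big(p(s)-p(\omega_j)\big).$$
Let $i$ be the first level at which $s$ and $\omega_j$ differ, with $i=\infty$ if they agree. By (6) and (7), the square of the right side is at most $4b^4g_m^2(4b^2)^{(m-i)_+}$. The last factor is at most $(4b^2)^{m-1}$. If $i<m$, then (5) and (7) also give
$$(4b^2)^{m-i}\le4b^2g_i/g_{m-1}\le32b^2\,\delta(\omega_j,s)/g_{m-1}.$$

The mean rewards under $\omega$ and $\omega'$ differ by at most $2\alpha_{t'}/k$ times the difference of block gaps. For means in $[5/12,1/2]$, the Bernoulli divergence is at most five times the squared difference. Apply the chain rule and average over $\omega$ and $j$. The average of $\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})$ on $\mathcal F_t$ is then at most $2I_m(t)$.

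The law $\mathbb P_{\omega'}$ does not depend on the erased digit. Under it, $\hat a$ matches that digit with average probability $1/b$. Pinsker's and Jensen's inequalities complete the proof. ∎

### C.3 The Cost of a Stale Design

Call a sequence of arms *$m$-bad* if at least three quarters of them have $Z_m\le1/2$. By (8), those arms have $\Delta\ge g_m/16$. Lemma C.1 and two applications of Markov's inequality show that
$$I_m(t)\le b^{-2}\ \Longrightarrow\ \text{every $\mathcal F_t$-measurable sequence is $m$-bad with probability at least }1-16/b.\tag{10}$$

**Lemma C.2 (Few looks).** *Suppose a schedule has constant slope $\alpha$ on an interval of $n$ rounds, and the arms played there are $m$-bad with probability at least $q$. Then some schedule has Bayes regret at least $2^{-11}q\,g_mn\max\{\alpha,1/N\}$.*

*Proof.* The bound with $\alpha$ follows from (9) for the given schedule.

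For the other bound, split the interval into $\min\{n,4N\}$ pieces of nearly equal length. Call a piece *blind* if no look occurs between two of its rounds. If $n\le4N$, all pieces are blind. Otherwise each piece has length at most $n/(2N)$, and fewer than $N$ are not blind. In both cases blind pieces cover at least half of the interval.

For a piece $U$, put $X_U=\mathbf 1\{U\text{ is blind}\}\sum_{t\in U}\Delta(A_t)$. When the played arms are $m$-bad, at least $n/4$ rounds lie in blind pieces and have $\Delta\ge g_m/16$. Hence some piece satisfies
$$\mathbb EX_U\ge\frac1{4N}\cdot q\cdot\frac n4\cdot\frac{g_m}{16}.$$
Each look is scheduled at the previous one. So $X_U$ is determined by $\omega$, the seed, and the rewards preceding $U$. Its law is therefore unchanged if we raise the slope to $1/4$ from the start of $U$. Apply (9) to this new schedule. ∎

**Lemma C.3 (Few designs).** *Let $L=M$ and $b=32M$. Consider a schedule with $M$ consecutive epochs, where epoch $m$ follows round $t_m$ and has length $n_m\ge1$ and slope $\alpha_m$. If $I_m(t_m)\le b^{-2}$ for all $m$, then some schedule has Bayes regret at least*
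$$\frac{2^{-12}}M\min_m\ g_mn_m\max\{\alpha_m,1/N\}.$$

*Proof.* For each epoch $m$, consider the arms that would be played if the design in force at its first round were kept throughout. This sequence is $\mathcal F_{t_m}$-measurable. By (10) and a union bound, with probability at least $1/2$ it is $m$-bad for every $m$.

There are at most $M-1$ design changes, so in some epoch this sequence is the one actually played. Hence, for some fixed $m$, the arms played in epoch $m$ are $m$-bad with probability at least $1/(2M)$. Apply Lemma C.2. ∎

### C.4 Proof of Theorem 3

We prove each of the three terms separately and then take the action set for the largest. Slopes are now indexed by epoch.

**1. The term $\sqrt{\log(2\bar\kappa)}$.** Take $b=2$, $L=\max\{1,\lfloor\log_{32}\bar\kappa\rfloor\}$ and $\gamma=1/400$. Use $L$ epochs of length $n=\lfloor T/L\rfloor$, with
$$\alpha_m=\frac{16^{m-L}}4,\qquad g_m=\frac{\gamma k}{\alpha_m\sqrt n}.$$
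Then $\alpha_1\ge8/\kappa$. Also $16^{L-1}\sqrt L\le32^{L-1}\le\sqrt T/d$, which gives $g_1\le3\gamma$. Thus (5) holds.

Let $r_m$ be the average of $\mathbb E\Delta(A_t)/g_m$ over epoch $m$, and let $\bar r$ be the average of the $r_m$. Lemma C.1 and (8) give
$$r_m\ge\frac18\Big(\frac12-\sqrt{I_m(mn)}\Big),\qquad I_m(mn)\le640\gamma^2\sum_{l\le m}\big(256^{l-m}+8\cdot16^{l-m}r_l\big).$$
The average of $I_m(mn)$ over $m$ is at most $640\gamma^2(2+9\bar r)$. If $\bar r\le1$, this is below $1/16$, and Jensen's inequality gives $\bar r\ge1/32$. So $\bar r\ge1/32$ in every case. By (9), the Bayes regret is at least $\gamma kL\sqrt n/64=\Omega(d\sqrt{LT})$.

**2. The term $\bar\kappa/N$.** Take $L=1$ and $b=32$. Use the constant slope $\alpha=\min\{1/4,8/\bar\kappa\}$ and the scale $g_1=k/(7b^3\alpha\sqrt T)$. Then (5) holds and $I_1(T)\le b^{-2}$. By (10), the whole sequence of played arms is $1$-bad with probability at least $1/2$. Lemma C.2 gives regret $\Omega(g_1T/N)=\Omega(d\sqrt T\,\bar\kappa/N)$.

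**3. The term $\bar\kappa^{1/M}/M^6$.** Take $L=M$, $b=32M$ and $\lambda=(\bar\kappa/32)^{1/M}$. If $\lambda<4b^2$, this term is $O(1)$ and part 1 covers it. Otherwise put $\gamma=1/(60b^4)$ and use $M$ epochs of length $n=\lfloor T/M\rfloor$, with
$$\alpha_m=\frac{\lambda^{m-M}}4,\qquad g_m=\frac{\gamma\lambda k}{\alpha_m\sqrt n}.$$
Then $\alpha_1\ge8/\kappa$ and $g_1\le\gamma\sqrt M$, so (5) holds. Write $R=\gamma\lambda k\sqrt n$, which equals $\alpha_mg_mn$ for every $m$.

If this schedule has Bayes regret at least $R$, we are done. Otherwise (9) gives $\sum_t\alpha_t\mathbb E\Delta(A_t)\le2R$. For $m\ge2$, the slopes before epoch $m$ are at most $\alpha_{m-1}$, and their squares sum to at most $2n\alpha_{m-1}^2$. Using $R/g_{m-1}=n\alpha_{m-1}$ and $g_m\alpha_{m-1}\sqrt n=\gamma k$, we get
$$I_m(t_m)\le\frac{40b^4g_m^2}{k^2}\,n\alpha_{m-1}^2\,(2+64b^2)\le2640\,b^6\gamma^2\le b^{-2}.$$
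Also $I_1(0)=0$. Lemma C.3 gives regret $\Omega(R/M)=\Omega(M^{-6}d\sqrt T\,\bar\kappa^{1/M})$.

In all three constructions $b^L\le\kappa$, so $K\le\kappa^{d/2}$. When $\bar\kappa=\kappa$, the values of $b$, $L$ and $g_i/g_1$ do not depend on $T$, and neither does the action set. ∎

## D Proof of the Rate for a Fixed Number of Designs

For $\lambda\ge1$, let $w_1=\sqrt T/\lambda$ and $w_{m+1}=F_\lambda(w_m)$. On $[0,w_1]$, replacing $(\kappa,Q)$ by $(\tilde\kappa,\tilde Q)$ does not change $F_\lambda$. Indeed, the pairs differ only if $\kappa>\sqrt T$. In that case both maps equal $w/\lambda$ for $w\le N$ and $w$ otherwise. We use $(\tilde\kappa,\tilde Q)$ from here on.

**Lemma D.1.** *We have $w_M\le1$ if and only if $\lambda\ge\Lambda$.*

*Proof.* Starting from $w_1$, the $j$th iterate of the map $w\mapsto\tilde\kappa\sqrt{w/\tilde Q}/\lambda$ is $y_j=\tilde Q\,\Gamma_j\lambda^{-(2-2^{-j})}$. So $\lambda\ge\Lambda$ holds exactly when some $j<M$ satisfies
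$$y_j\le\tilde Q\quad\text{and}\quad y_j\le\lambda^{M-1-j}.$$

Suppose such a $j$ exists. The map above is increasing and dominates $F_\lambda$, so $w_{j+1}\le y_j\le\tilde Q$. Each remaining step divides by $\lambda$, which gives $w_M\le1$.

Conversely, suppose $w_M\le1$, and let $j+1$ be the first index with $w_{j+1}\le\tilde Q$. No earlier term is a fixed point of $F_\lambda$, so $w_{j+1}=y_j$. Then $w_M=y_j\lambda^{-(M-1-j)}$, and both conditions hold. ∎

*Proof of Theorem 4.* **Upper bound.** Omit initial localization. Starting from $\rho=2$, run $M-1$ uniform phases with $\lambda=\Lambda$ and $R=120\Lambda\sqrt{DT}$, and then commit. Here $\eta=0$, and the initial normalized width is $2T/R\le w_1$. By Lemmas B.1 and D.1 and the monotonicity of $F_\lambda$, the final width is at most $R/T$. By Proposition 1, the expected regret is $O(M^2R)$.

**Lower bound.** Take $\lambda=\max\{1,\Lambda/2\}$. Then $w_m\ge1$ for all $m\le M$. This follows from Lemma D.1 if $\lambda>1$, and directly from (2) if $\lambda=1$.

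Put $R=\lambda\sqrt T$ and $W_m=w_mR/T$, so that $1=W_1\ge W_2\ge\cdots$. Define
$$(\tilde n_m,\tilde\alpha_m)=\begin{cases}(T,\ 1/w_m),&w_m\le\tilde Q,\\ (\tilde QT/w_m,\ 1/\tilde\kappa),&w_m>\tilde Q.\end{cases}$$
Then $\tilde n_m\in[\sqrt T,T]$ and $\tilde\alpha_m\in[1/\kappa,1]$. In both cases, direct substitution gives
$$W_m\tilde n_m\max\{\tilde\alpha_m,1/N\}\ge R,\qquad W_{m+1}\tilde\alpha_m\sqrt{\tilde n_m}\le1.\tag{11}$$
The first inequality says that an epoch spent with a stale design is expensive. The second says that the epoch reveals little about the next level.

Use the construction of Appendix C with $k=1$, $L=M$, $b=32M$ and
$$n_m=\lfloor\tilde n_m/M\rfloor,\qquad\alpha_m=\min\{1/4,\,8\tilde\alpha_m\},\qquad g_m=b^{-2}(4b^2)^{-m}W_m.$$
The epochs are nonempty because $T\ge M^2$, and they fit in the horizon. The slopes lie in $[8/\kappa,1/4]$, and (5) holds.

The second inequality in (11) gives $W_m^2\sum_{l<m}\alpha_l^2n_l\le64M$. Using the first entry of the minimum in Lemma C.1,
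$$I_m(t_m)\le40\,(4b^2)^{-m-1}\cdot64M\le5b^{-3}\le b^{-2}.$$
Finally, $n_m\ge\tilde n_m/(2M)$ and $\alpha_m\ge\tilde\alpha_m/4$. Lemma C.3 and the first inequality in (11) give regret at least a positive multiple of $R$, with a factor depending only on $M$. Since $R\ge\Lambda\sqrt T/2$, the theorem follows. ∎
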